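# EXACT GROUP BUDGETS FOR BLACK-BOX ATTACKS WITH OVERLAPPING REGIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A region-wise black-box attack minimizes a loss over perturbations that lie in a box and are supported on a few, possibly overlapping, groups. The existing convergence theorem competes with $k^*$ groups by using $O(k^*(\kappa^2+\log(1/\xi)))$ groups, where $\kappa$ is the restricted condition number and $\xi$ is the accuracy. It also has a non-vanishing error term. We give a zeroth-order method that converges geometrically to the best $k^*$-group value, and we determine the optimal budget, including its constant. The threshold for $k/k^*$ is $\kappa$ for sliding windows, and $\max\{\kappa,\Delta\}$ when each coordinate lies in at most $\Delta$ groups. It is $\kappa+\gamma-1$ when projection can be matched efficiently with $\gamma k^*$ groups. None of these budgets depends on the accuracy. For arbitrary groups and budget $\beta k^*$, the optimal guaranteed fraction of the best $k^*$-group decrease is
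$$\min\Big\{\frac{\beta}{\kappa},\ \frac{e^\beta-1}{e^\beta-1+\kappa}\Big\}.$$
The lower bound for windows is unconditional. The others use NP $\not\subseteq$ BPP and, for $\Delta$, the Unique Games Conjecture.

## 1 INTRODUCTION

An image classifier can often be fooled by an attacker who sees only its outputs. Region-wise attacks confine the perturbation to a few patches, which also shows where the classifier is fragile. The paper *Query Efficient Black-box Adversarial Attack with Automatic Region Selection*, cited below as FTAS, models this by a group-sparsity constraint and a box constraint. Its algorithm combines natural evolution strategies (NES) with the greedy projection of Jain et al. (2016).

Theorem 2 of FTAS bounds the distance to an optimal $k^*$-group perturbation by a geometric term plus three errors. They come from gradient estimation, from the gradient at the optimum, and from greedy projection. Contraction requires $(\kappa-1)^2k^*$ groups, and controlling the last error takes order $k^*\log(1/\xi)$ more. Higher accuracy thus requires a larger perturbed region, which in turn increases the second error.

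Sharper results are known in special cases. Axiotis & Sviridenko (2022) use $O(\kappa k^*)$ coordinates when the groups are singletons and there is no box. De Vazelhes et al. (2025) allow a box and zeroth-order access, again for singletons, with a budget quadratic in $\kappa$. Greedy selection obtains a fraction $1-e^{-\beta/\kappa}$ of the optimal decrease with budget $\beta k^*$ (Das & Kempe, 2011; Elenberg et al., 2018). However, these results do not determine how the costs of overlap and conditioning combine.

We answer this question with matching upper and lower bounds. Technically, we keep a fractional selection of regions and round it whenever the loss must be queried. If a coordinate has fractional coverage $z$, it suffices for the rounding to multiply the odds $z/(1-z)$ by about $\kappa$. All our budgets are the cost of doing so. In particular, bounded overlap costs nothing once $\kappa\ge\Delta$.

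## 2 ADVERSARIAL ATTACK WITH A GROUP BUDGET

### 2.1 ADVERSARIAL ATTACK

Fix an image and a label, and let $f(\delta)$ be the attack loss of a perturbation $\delta\in\mathbb R^d$. The $\ell_\infty$ bound and the pixel range define a box $\mathcal B=[l,u]\subseteq[-1,1]^d$, with $l_i\le0\le u_i$ and $l_i<u_i$. Let $\Pi$ be the projection onto $\mathcal B$, and let $\|\cdot\|$ be the Euclidean norm.

The groups $\mathcal G=\{G_1,\dots,G_M\}$ cover $[d]$ and have incidence matrix $A\in\{0,1\}^{d\times M}$. Each coordinate lies in at most $\Delta$ groups, and each group has at most $N$ coordinates. Let $\Sigma_k$ be the set of points of $\mathcal B$ whose support is covered by at most $k$ groups.

### 2.2 OBJECTIVE

Let $\delta^*$ minimize $f$ over $\Sigma_{k^*}$. For $\nu\in[0,1)$ put $c=1-\nu$. We seek
$$\delta\in\Sigma_k\quad\text{with}\quad f(\delta)\le f_\nu+\xi,\qquad f_\nu:=cf(\delta^*)+\nu f(0).\tag{1}$$
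Thus we ask for a fraction $c$ of the optimal decrease. The main case is $\nu=0$.

**Definition 1.** *A coverage routine of size $\hat k$ takes weights $w\in\mathbb R^d_{\ge0}$. In polynomial time, it returns at most $\hat k$ groups whose union weighs at least as much as every union of $k^*$ groups.*

**Definition 2.** *A sliding-window family consists of all sets $I\times J\times\{\text{channels}\}$. Here $I$ and $J$ range over families of intervals of one common length that cover the rows and the columns, respectively.*

Throughout, polynomial time means polynomial in $d$, $M$, and the logarithms of the inverse accuracy and of the magnitude of the data.

## 3 PROPOSED METHOD

We describe the gradient estimates, then the subproblems, and then the algorithm. Let $\alpha\le L$ be the curvature bounds of Assumption 1 below, and let $\kappa=L/\alpha$. For $\theta\in(0,1/5]$ put
$$\bar L=L+\theta\alpha,\quad \mu=(1-3\theta)\alpha,\quad r=\frac{\kappa+\theta}{1-4\theta},\quad r'=\frac{4(\kappa+\theta)}{\theta}+\frac2{\theta^2}.$$
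Note that $r\to\kappa$ as $\theta\to0$.

### 3.1 GRADIENT ESTIMATION

At a sparse point $p$, our default estimate is
$$g_i=\frac{f(p+h_ie_i)-f(p)}{h_i},\qquad 0<|h_i|\le\sigma,\quad p+h_ie_i\in\mathcal B.\tag{2}$$
All its queries are group-sparse and lie in the box. We also allow the NES estimate used in FTAS:
$$g=\frac1n\sum_{j=1}^n\frac{f(p+\sigma\tau_j)-f(p-\sigma\tau_j)}{2\sigma}\,\tau_j,\qquad\tau_j\sim\mathcal N(0,\mathrm{Id}).\tag{3}$$

### 3.2 SEQUENTIAL APPROXIMATION AND ROUNDING

Let $\mathcal F$ be the convex set of pairs $(x,z)$ for which some $y\in\mathbb R^M_{\ge0}$ satisfies
$$\sum_jy_j\le k^*,\qquad 0\le z_i\le c\min\{1,(Ay)_i\},\qquad l_iz_i\le x_i\le u_iz_i.$$
We store $y$ with the pair. Define
$$\Phi(x,z)=\sum_{i:z_i>0}x_i^2\Big(\frac1{z_i}-1\Big).$$
Given $x^t$ and a gradient estimate $g^t$, the subproblem has the convex objective
$$Q(x,z)=\langle g^t,x\rangle+\bar L\|x-x^t\|^2+\frac\mu2\Phi(x,z).\tag{4}$$

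The method has two modes. Each has a budget $k(b)$ for every rounding level $b\ge1$.

**Mode I: arbitrary groups.** Every pair in $\mathcal F$ is *admissible*. Put $k(b)=\lceil\beta_\Delta(b)k^*\rceil$, where
$$\beta_\Delta(b)=\max\{cb,\ \Delta(1-q_b^{1/\Delta})\},\qquad q_b=\frac{\nu}{\nu+cb}.\tag{5}$$
For $\nu=0$ this equals $\max\{b,\Delta\}$. For $\nu>0$ it is at most $\max\{cb,\ln(1/q_b)\}$.

**Mode II: groups with a coverage routine.** Here $\nu=0$ and $k(b)=\hat k+\lceil(b-1)k^*\rceil$. A pair in $\mathcal F$ is *admissible* if it comes with sets $U_j$ and convex weights $\lambda_j$ such that $z\le\sum_j\lambda_j\mathbf 1_{U_j}$. Each $U_j$ must be a given union of at most $\hat k$ groups.

**Theorem 1.** *In either mode, let $(x,z)$ be admissible, $v\in\mathbb R^d$ and $b\ge1$. Algorithm 2 returns $\delta\in\Sigma_{k(b)}$ with*
$$\|\delta-v\|^2\le\|x-v\|^2+\Phi(x,z)/b.$$

The proof is in Appendix B.1.

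### 3.3 ALGORITHM

Each iteration rounds twice. The first rounding gives the point where the gradient is estimated. The second gives a candidate attack.

---
**Algorithm 1** Fractional region selection

1. Set $(x^0,z^0)=(0,0)$.
2. For $t=0,\dots,T-1$:
   - Set $p^t=\mathcal R_{r'}(x^t;\,x^t,z^t)$, and estimate $\nabla f(p^t)$ by $g^t$.
   - Compute $(x^{t+1},z^{t+1})$ from (4) by Lemma 3, with tolerance $\zeta$.
   - Set $\delta^{t+1}=\mathcal R_r(p^t-g^t/\bar L;\,x^{t+1},z^{t+1})$.
3. Return the point $\hat\delta$ of least loss among $\delta^1,\dots,\delta^T$.

---
**Algorithm 2** $\mathcal R_b(v;x,z)$

1. Set $w_i=v_i^2-(v_i-(\Pi v)_i)^2\ge0$. This is minus the score $\mathbf{DIS}_i$ of FTAS.
2. In Mode I, apply pipage rounding (Lemma 2) to $\pi=\min\{1,\beta_\Delta(b)y\}$. Let $S$ be the union of the chosen groups.
3. In Mode II, for each $j$, set the weights on $U_j$ to zero, round $\pi=\min\{1,(b-1)y\}$, and add $U_j$. Let $S$ be the resulting union of largest $w$-weight.
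4. Return $(\Pi v)_S$.

---

## 4 THEORETICAL PERFORMANCE BOUNDS

**Assumption 1** (RSC/RSS of order $s$). *The function $f$ is differentiable. Whenever $\delta,\delta'\in\mathcal B$ are supported in a common union of at most $s$ groups,*
$$\frac\alpha2\|\delta'-\delta\|^2\le f(\delta')-f(\delta)-\langle\nabla f(\delta),\delta'-\delta\rangle\le\frac L2\|\delta'-\delta\|^2.$$

This follows from the Hessian assumption of FTAS at the same order. We do not use its bound on $|f|$.

**Theorem 2.** *In either mode, let $k=k(r)$, and let Assumption 1 hold with $s=k(r')+\max\{k,k^*\}$. Suppose that $\|(g^t-\nabla f(p^t))_S\|\le\omega$ for all $t$ and all unions $S$ of at most $s$ groups. Then $\hat\delta\in\Sigma_k$ and*
$$f(\hat\delta)-f_\nu\le\Big(1-\frac\theta{2\kappa}\Big)^TL\|\delta^*\|^2+\frac{\omega^2}{\theta\alpha}+\zeta.$$
*With the estimate (2) and $0<\xi\le Ld$, the algorithm solves (1) deterministically using*
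$$(d+2)\Big\lceil\frac{2\kappa}\theta\ln\frac{2Ld}\xi\Big\rceil$$
*function values. Each iteration takes polynomial time.*

We next show that the budgets are optimal. Fix $\kappa\ge1$, $\nu$, and a class of instances $(\mathcal G,k^*)$. Call $\beta$ *attainable* if a randomized polynomial-time algorithm solves (1) with $k=\lceil\beta k^*\rceil$ and probability at least $2/3$ whenever $\mathrm{Id}\preceq\nabla^2f\preceq\kappa\,\mathrm{Id}$. The algorithm must list the groups it uses. The *threshold* is the infimum of the attainable $\beta$.

**Theorem 3.** *The thresholds are as follows.*

| | Class | Target | Threshold | Lower bound assumes |
|---|---|---|---|---|
| (i) | Sliding windows | $\nu=0$ | $\kappa$ | nothing |
| (ii) | Overlap at most $\Delta$ | $\nu=0$ | $\max\{\kappa,\Delta\}$ | UGC, NP $\not\subseteq$ BPP |
| (iii) | Coverage routine of size $\gamma k^*$, integer $\gamma\ge1$ | $\nu=0$ | $\kappa+\gamma-1$ | NP $\not\subseteq$ BPP |
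| (iv) | All families | $0<\nu<1$ | $\max\{c\kappa,\ \ln(1+c\kappa/\nu)\}$ | NP $\not\subseteq$ BPP |

*Algorithm 1 attains every larger $\beta$ under Assumption 1 alone. The lower bounds hold even if values and gradients may be queried anywhere in $\mathbb R^d$.*

Theorems 2 and 3 are proved in Appendices C and D.

**Remark 1** (Comparison with FTAS). For $\nu=0$, the budget does not depend on $\xi$. The bound has no term involving $\nabla f(\delta^*)$, and $\omega$ and $\zeta$ can be made arbitrarily small without adding groups.

A distance bound also follows. Let $\Gamma\ge0$ be the least number with $\langle\nabla f(\delta^*),\delta^*-\delta\rangle\le\Gamma\|\delta-\delta^*\|$ on $\Sigma_k$. Assumption 1 gives $\frac\alpha2\|\hat\delta-\delta^*\|^2\le\xi+\Gamma\|\hat\delta-\delta^*\|$, so
$$\|\hat\delta-\delta^*\|\le\sqrt{2\xi/\alpha}+2\Gamma/\alpha.$$
The number $\Gamma$ is at most the restricted gradient norm appearing in FTAS. It vanishes whenever $\delta^*$ is stationary on the box, even if the box constraint is active.

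**Remark 2** (Arbitrary groups). Solving (iv) for $c$ gives the ratio in the abstract. It equals $1-e^{-\beta/\kappa}$ at $\kappa=1$ and is strictly larger for every $\kappa>1$. Moreover, by Lemma 4(b), every family admits the accuracy-independent budget $\lceil(r+3+2\ln N)k^*\rceil$ for $\nu=0$.

**Remark 3** (Costs). Each iteration solves convex programs, which is more work than a greedy pass. Our assumption has order $s=O(\theta^{-2}(k+k^*))$, whereas FTAS uses order $k+k^*$ with its own $k$. This estimate holds because $r'/r=O(\theta^{-2})$ and both terms in (5) are nonnegative and concave in $b$.

## 5 CONSEQUENCES FOR WINDOW GROUPINGS

The overlapping groupings in the main experiments of FTAS have (side, stride) equal to $(3,2)$, $(13,10)$ and $(14,10)$. On these regular grids $\Delta=4$. Mode I therefore works with any budget factor above $\max\{\kappa,4\}$. Mode II works with any factor above $\kappa$, even at stride one.

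These statements concern losses satisfying Assumption 1. We have run no experiments and do not claim that trained networks satisfy it.

## 6 CONCLUSION

The trade-off between accuracy and the number of perturbed regions can be removed. In general, conditioning adds $(\kappa-1)k^*$ groups to the cost of projection, and this is optimal. Under bounded overlap, only the larger of the two costs is paid. The optimal number of queries at these budgets is not determined here.

# APPENDIX

**Part A** reviews related work and credits the tools used. **Part B** solves the subproblems. **Part C** proves convergence. **Part D** proves optimality.

## A RELATED WORK

The closest results for overlapping groups are FTAS and Jain et al. (2016). The latter use $O(\kappa^2k^*\log(\kappa\|\delta^*\|/\xi))$ groups and retain an error involving $\nabla f(\delta^*)$. Bah et al. (2019) exploit bounded overlap through LP rounding, for linear measurements under restricted isometry conditions. At $\kappa=1$ our problem is weighted coverage. There the factor $\Delta$ (Bar-Yehuda, 2001) and the optimality of $1-1/e$ (Feige, 1998) are classical.

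For singletons, Lin et al. (2026) rule out the budget $O(\kappa^{1-\eta}k^*)$ for explicit least squares, assuming small-set expansion. Our bound of $\kappa$ is in the oracle model and does not imply theirs. The greedy guarantees cited in Section 1 can use a one-coordinate smoothness constant, so Remark 2 compares worst cases at a given $\kappa$.

Several of our tools are borrowed.

- The function $\Phi$ comes from the perspective relaxation. Pilanci et al. (2015) and Xie & Deng (2020) round this relaxation randomly, and Yi & Li (2026) use pipage rounding, all for ordinary sparsity. Dividing by an inclusion probability is the usual unbiased sparsification, as in Maurey's method.
- Lemma 2 and the AM–GM coverage estimate are due to Ageev & Sviridenko (2004).
- Lemma 3 uses the accuracy certificates of Nemirovski et al. (2010), in the spirit of Carr & Vempala (2002).
- Lemma 4 adapts shifting (Hochbaum & Maass, 1985; Gandhi et al., 2004) and the LP splitting of Inamdar & Varadarajan (2017).
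- Lemma 7 hides a set behind a symmetric function, as in Feige et al. (2007). The iteration in Appendix D.2 follows Feige (1998).

Our contribution is the joint dependence on overlap and conditioning in Theorems 1–3.

## B SOLUTION OF THE SUBPROBLEMS

### B.1 PROOF FOR THE ROUNDING STEP

For $b\ge1$ and $z\in[0,1]$, let $\psi_b(z)=bz/(1+(b-1)z)$. Then
$$\psi_b(z)\ge z,\qquad 1-\psi_b(z)=\frac{1-z}{1+(b-1)z},\qquad\frac1{\psi_b(z)}-1=\frac1b\Big(\frac1z-1\Big).\tag{6}$$
Also $q_b=1-\psi_b(c)$.

**Lemma 1.** *For $\beta=\beta_\Delta(b)$ and $t\in[0,1]$, we have $(1-\beta t/\Delta)_+^\Delta\le1-\psi_b(ct)$.*

*Proof.* Put $a=(b-1)c$, $h=\beta/\Delta$ and $t_1=\min\{1,1/h\}$. The claim is trivial for $t>t_1$. On $[0,t_1]$ it reads
$$H(t):=(1-ht)^\Delta(1+at)\le1-ct.$$
It holds at $t_1$. Indeed, if $h\ge1$ then $H(t_1)=0$. Otherwise $t_1=1$, and (5) gives $H(1)\le q_b(1+a)=\nu$.

Next, $H(0)=1$ and $H'(0)=a-\beta\le-c$. On $(0,t_1)$,
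$$H''(t)=\beta(1-ht)^{\Delta-2}\big[(\Delta-1)h(1+at)-2a(1-ht)\big].$$
The bracket is nondecreasing. Hence, for some $t_0\in[0,t_1]$, the function $H$ is concave on $[0,t_0]$ and convex on $[t_0,t_1]$. On the first interval, $H$ lies below its tangent at $0$, and so below $1-ct$. On the second, the claim holds at both endpoints and therefore throughout. $\square$

**Lemma 2** (Pipage rounding). *Given $w\ge0$ and $\pi\in[0,1]^M$, one can find in polynomial time at most $\lceil\sum_j\pi_j\rceil$ groups whose uncovered weight is at most $\sum_iw_i\prod_{j:i\in G_j}(1-\pi_j)$.*

*Proof.* This expression is concave along each direction $e_j-e_{j'}$. While two entries are fractional, move in that direction to the better endpoint in $[0,1]^M$. This preserves $\sum_j\pi_j$ and makes an entry integral. Round the last fractional entry up. $\square$

*Proof of Theorem 1.* We divide the proof into two steps.

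***First step.*** We show that
$$\sum_{i\notin S}w_i\le\sum_iw_i(1-\psi_b(z_i)).\tag{7}$$
In Mode I, put $\beta=\beta_\Delta(b)$. Then
$$\prod_{j:i\in G_j}(1-\beta y_j)_+\le\Big(1-\frac{\beta(Ay)_i}\Delta\Big)_+^\Delta\le1-\psi_b(z_i).$$
The first inequality is trivial if a factor vanishes. Otherwise it is AM–GM, after padding with ones to $\Delta$ factors. The second is Lemma 1 with $t=z_i/c\le\min\{1,(Ay)_i\}$. Lemma 2 now gives (7).

In Mode II, Lemma 2 shows that the $j$th union leaves weight at most $\sum_{i\notin U_j}w_ie^{-(b-1)z_i}$. The $\lambda$-average of these bounds is at most $\sum_iw_i(1-z_i)e^{-(b-1)z_i}$. Now (7) follows from $e^{-t}\le1/(1+t)$ and (6).

In both modes, Lemma 2 bounds the number of groups by $k(b)$.

***Second step.*** We have $w_i=\max_{t\in[l_i,u_i]}(2v_it-t^2)$. If $z_i>0$, then $t=x_i/\psi_b(z_i)$ lies in $[l_i,u_i]$, because it lies between $0$ and $x_i/z_i$. If $z_i=0$, then $x_i=0$. By (7) and (6),
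$$\sum_{i\in S}w_i\ge\sum_i\psi_b(z_i)w_i\ge2\langle v,x\rangle-\|x\|^2-\Phi(x,z)/b.$$
Finally, $\|(\Pi v)_S-v\|^2=\|v\|^2-\sum_{i\in S}w_i$. $\square$

### B.2 PROOF FOR THE FRACTIONAL STEP

Let $S^*\supseteq\operatorname{supp}\delta^*$ be a union of at most $k^*$ groups. Put
$$(x^*,z^*)=(c\delta^*,c\mathbf 1_{S^*})\in\mathcal F,\qquad m=\bar L-\mu/2.$$
Since $\theta\le1/5$, we have $0<m\le L$. The function $Q-m\|x\|^2$ is convex, because each $x_i^2/z_i$ is convex.

**Lemma 3.** *In either mode, for any $\zeta>0$, one can compute in polynomial time and without querying $f$ an admissible pair with*
$$\Psi(x,z):=Q(x,z)+m\|x-x^*\|^2-Q(x^*,z^*)\le\zeta.\tag{8}$$

*Proof.* We may assume that $\zeta\le m$.

***First step.*** For $w\ge0$, minimizing $Q_w=Q+\langle w,z\rangle$ on $\mathcal F$ is a second-order cone program. Compute a feasible $\epsilon$-minimizer $(x,z)$. Compare it with the point a fraction $\tau$ of the way to $(x^*,z^*)$. Convexity of $Q_w-m\|x\|^2$ gives
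$$Q_w(x,z)+(1-\tau)m\|x-x^*\|^2\le Q_w(x^*,z^*)+\epsilon/\tau.$$
Take $\tau=\zeta/(16md)$ and $\epsilon=\tau\zeta/4$. Since $\|x-x^*\|^2\le4d$,
$$\Psi(x,z)\le\langle w,z^*-z\rangle+\zeta/2.\tag{9}$$
The choice $w=0$ settles Mode I.

***Second step.*** In Mode II, put $W=\|g^t\|_\infty+8\bar L$ and $\mathcal W=[0,W]^d$. For $w^{(j)}\in\mathcal W$, let $(x^{(j)},z^{(j)})$ be the pair from the first step, and let $U_j$ be the union returned by the coverage routine. Put $e^{(j)}=\mathbf 1_{U_j}-z^{(j)}\in[-1,1]^d$. By (9) and Definition 1,
$$\Psi(x^{(j)},z^{(j)})\le\langle w^{(j)},e^{(j)}\rangle+\zeta/2.\tag{10}$$
We find points $w^{(j)}$ and convex weights $\lambda_j$ such that
$$\sum_j\lambda_j\langle e^{(j)},w^{(j)}-w\rangle\le\zeta/2\qquad\text{for all }w\in\mathcal W.\tag{11}$$

Run the ellipsoid method from the ball circumscribing $\mathcal W$. At a center outside $\mathcal W$, cut using a violated facet. At a center $w^{(j)}\in\mathcal W$, keep the half-space $\langle e^{(j)},w^{(j)}-w\rangle\ge0$. If $e^{(j)}=0$, stop with $\lambda_j=1$.

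Put $\tau'=\zeta/(2Wd)$. After $O(d^2\log(d/\tau'))$ steps, the volume is below $(\tau'W)^d$. Suppose some $w\in\mathcal W$ had $\langle e^{(j)},w^{(j)}-w\rangle>\zeta/2$ for all $j$. Then the cube $w+\tau'(\mathcal W-w)$ would survive every cut, contradicting the volume bound. The minimax theorem therefore gives (11), and $\lambda$ is found by linear programming.

***Third step.*** Let $\bar x,\bar z,\bar o$ be the $\lambda$-averages of $x^{(j)},z^{(j)},\mathbf 1_{U_j}$. Average (10), and apply (11) with $w_i=W\cdot\mathbf 1[\bar z_i>\bar o_i]$. Since $\Psi$ is convex,
$$\Psi(\bar x,\bar z)+W\|(\bar z-\bar o)_+\|_1\le\zeta.$$
Write $\bar x_i=a_i\bar z_i$ with $a_i\in[l_i,u_i]$. Set $z=\min\{\bar z,\bar o\}$ and $x_i=a_iz_i$. This pair is admissible. Along $x_i=a_iz_i$, the $i$th term of $\Phi$ is $a_i^2z_i(1-z_i)$. The derivative of $\Psi$ in $z_i$ is therefore at most $|g_i^t|+4\bar L+\mu/2+4m\le W$ in absolute value. This proves (8). No step used knowledge of $\delta^*$. $\square$

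### B.3 COVERAGE ROUTINES

**Lemma 4.** *(a) For each integer $h\ge1$, sliding windows have a coverage routine of size $\lfloor(1+1/h)^2k^*\rfloor$ that runs in time $d^{O(h^2)}$.*

*(b) Every family has a coverage routine of size $\lfloor(4+2\ln N)k^*\rfloor$.*

*Proof.* (a) Let $a$ be the window side. Cut the image into blocks of side $ha$, with independent uniform offsets on the two axes. A window meets at most $(1+1/h)^2$ blocks in expectation. So, for some offsets, the optimal $k^*$ windows form at most $\hat k=\lfloor(1+1/h)^2k^*\rfloor$ intersecting window–block pairs.

A minimal interval cover of one side of a block covers each point at most twice and lies in a range of length $(h+2)a$. Hence $4(h+2)^2$ windows cover the block. For each block and each number of windows up to this bound, find by enumeration the largest weight coverable inside the block. Distribute $\hat k$ windows among the blocks by dynamic programming, and try all offsets. The optimal windows, counted once in each block they meet, give one feasible distribution. The result therefore weighs at least as much as their union.

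(b) Maximize $\langle w,z\rangle$ subject to $0\le z\le\min\{1,Ay\}$, $y\ge0$ and $\sum_jy_j\le k^*$. The vector $2y$ fractionally covers $\{i:z_i\ge1/2\}$. A greedy cover has size at most $1+\ln N$ times the fractional optimum (Lovász, 1975), so $2(1+\ln N)k^*$ groups cover this set.

On the other coordinates, apply Lemma 2 with $\pi=\min\{1,2y\}$. This uses at most $2k^*$ groups. Since $1-e^{-2t}\ge t$ on $[0,1/2]$, the total covered weight is at least $\langle w,z\rangle$. $\square$

## C PROOF OF CONVERGENCE

### C.1 NOTATION

- $D_t=\|x^t-x^*\|^2$ and $\Phi_t=\Phi(x^t,z^t)$.
- $V_t=mD_t+\frac{\theta\alpha}2\Phi_t\ge0$.
- $\rho=1-\theta/(2\kappa)$.
- $\epsilon_0=\omega^2/(2\theta\alpha)$ and $\mathcal E=2\epsilon_0+\zeta$.

### C.2 LEMMAS

**Lemma 5.** *(a) The estimate (2) has $\omega\le\sqrt d\,L\sigma/2$.*

*(b) Suppose also that $\nabla f$ is $L$-Lipschitz on $\mathbb R^d$ and $\|\nabla f\|\le\Lambda$ on $\mathcal B$. Let $n\ge K:=s(N+\ln M)+\ln T$. With probability at least $0.99$, the estimate (3) has*
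$$\omega=O\big(\Lambda\sqrt{K/n}+L\sigma(d+\ln(nT))^{3/2}\big).$$

*Proof.* (a) The points $p^t$ and $p^t+h_ie_i$ are supported on $k(r')+1\le s$ groups. By Assumption 1, each coordinate has error at most $L\sigma/2$.

(b) Condition on $p^t$. The estimate differs from $\frac1n\sum_j\langle\nabla f(p^t),\tau_j\rangle\tau_j$ by at most $\frac{L\sigma}2\max_j\|\tau_j\|^3$. Gaussian norm concentration gives the second term. For a unit vector $v$, the variable $\langle\nabla f(p^t),\tau\rangle\langle v,\tau\rangle$ has mean $\langle\nabla f(p^t),v\rangle$ and subexponential norm $O(\Lambda)$. Apply Bernstein's inequality. Take a union bound over $T$ steps, at most $M^s$ supports, and a $1/2$-net of size at most $5^{sN}$ on each support. $\square$

**Lemma 6.** *For every $t$, we have $f(\delta^{t+1})-f_\nu-\mathcal E+V_{t+1}\le\rho V_t$.*

*Proof.* Write $p,g,x,x^+,\delta^+$ for $p^t,g^t,x^t,x^{t+1},\delta^{t+1}$. For $\delta\in\{\delta^+,x^*\}$, the supports of $p$ and $\delta$ lie in a union of at most $s$ groups. Hence
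$$|\langle g-\nabla f(p),\delta-p\rangle|\le\tfrac{\theta\alpha}2\|\delta-p\|^2+\epsilon_0.$$
Assumption 1 then gives
$$\begin{aligned}f(x^*)&\ge f(p)+\langle g,x^*-p\rangle+\tfrac{(1-\theta)\alpha}2\|x^*-p\|^2-\epsilon_0,\\ f(\delta^+)&\le f(p)+\langle g,\delta^+-p\rangle+\tfrac{\bar L}2\|\delta^+-p\|^2+\epsilon_0\\&\le f(p)+\langle g,x^+-p\rangle+\tfrac{\bar L}2\|x^+-p\|^2+\tfrac{\bar L}{2r}\Phi_{t+1}+\epsilon_0.\end{aligned}$$
The last line is Theorem 1 with $v=p-g/\bar L$, after completing the square.

Theorem 1 with $v=x$ gives $\|x-p\|^2\le\Phi_t/r'$. Also
$$\|x^+-p\|^2\le2\|x^+-x\|^2+2\|x-p\|^2,\qquad\|x^*-p\|^2\ge(1-\theta)D_t-\theta^{-1}\|x-p\|^2.$$
Our parameters satisfy $\bar L/r=\mu-\theta\alpha$ and $(\bar L+\frac\alpha{2\theta})/r'=\frac{\theta\alpha}4$. Subtracting the two bounds on $f$ therefore yields
$$\begin{aligned}f(\delta^+)-f(x^*)\le{}&\langle g,x^+-x^*\rangle+\bar L\|x^+-x\|^2+\tfrac{\mu-\theta\alpha}2\Phi_{t+1}\\&-\tfrac{(1-2\theta)\alpha}2D_t+\tfrac{\theta\alpha}4\Phi_t+2\epsilon_0.\end{aligned}$$
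By (8), the first two terms on the right sum to at most
$$\bar LD_t-mD_{t+1}-\tfrac\mu2\Phi_{t+1}+\tfrac\mu2\Phi(x^*,z^*)+\zeta.$$

Now $\Phi(x^*,z^*)=c\nu\|\delta^*\|^2$. Strong convexity on the segment $[0,\delta^*]$ gives $f(x^*)+\frac\alpha2c\nu\|\delta^*\|^2\le f_\nu$, and $\mu\le\alpha$. Combining these facts,
$$f(\delta^+)-f_\nu-\mathcal E+V_{t+1}\le\big(m-\tfrac{\theta\alpha}2\big)D_t+\tfrac{\theta\alpha}4\Phi_t.$$
The right side is at most $\rho V_t$, since $m\le L$ and $\rho\ge1/2$. $\square$

*Proof of Theorem 2.* Theorem 1 gives $\hat\delta\in\Sigma_k$. If some $f(\delta^t)\le f_\nu+\mathcal E$, the bound holds. Otherwise Lemma 6 gives $V_{t+1}\le\rho V_t$ at every step, and so
$$f(\delta^T)-f_\nu-\mathcal E\le\rho^TV_0\le\rho^TL\|\delta^*\|^2.$$
For the query bound, take $\zeta=\xi/4$ and $\sigma=\sqrt{\theta\alpha\xi/d}/L$. Then use Lemma 5(a) and $\|\delta^*\|^2\le d$. Each iteration needs $d+1$ values for (2) and one for its candidate. $\square$

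## D PROOF OF OPTIMALITY

The upper bounds of Theorem 3 follow from Theorem 2 with a small constant $\theta$. Use Mode I for (ii) and (iv), Mode II for (iii), and Mode II with Lemma 4(a) and a large constant $h$ for (i).

For the lower bounds take $\mathcal B=[-1,1]^d$. We use three published facts.

- **(H1)** For every $\eta>0$, approximating set cover on $d$ elements within $(1-\eta)\ln d$ is NP-hard (Dinur & Steurer, 2014).
- **(H2)** For every constant $C$, it is NP-hard to distinguish instances with a cover of size $k^*$ from instances with no cover of size at most $Ck^*$ (same source).
- **(H3)** Under the Unique Games Conjecture, for fixed $\Delta\ge2$ and $\eta>0$, approximating vertex cover in $\Delta$-uniform hypergraphs within $\Delta-\eta$ is NP-hard (Khot & Regev, 2008).

### D.1 THE COST OF CONDITIONING

**Lemma 7.** *Given $\kappa\ge1$ and $\eta>0$, there are an integer $R$ and a number $\kappa'\in[\max\{1,\kappa-\eta\},\kappa]$ with the following property. Let $E\subseteq[d]$ contain $k^*$ disjoint blocks of size $R$, and put*
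$$\bar f(x)=\frac{\kappa'}2\|x\|^2-\sum_{i\in E}x_i.$$
*Let $S$ consist of one independent uniform element from each block. There is a function $f_S$ such that:*

1. *$\mathrm{Id}\preceq\nabla^2f_S\preceq\kappa\,\mathrm{Id}$, and $f_S-\bar f$ depends only on $x_E$.*
2. *$f_S(0)=0$ and $f_S(\mathbf 1_S)\le-(1-\eta)k^*/2$.*
3. *For each fixed $x\in\mathbb R^d$, $f_S=\bar f$ near $x$, except with probability at most $e^{-k^*/(2R^4)}$.*

*Proof.* Let $R\ge3$. Summing over the coordinates in the blocks, define
$$h(x)=\frac1{k^*}\sum_i\Big(\mathbf 1[i\in S]-\frac1R\Big)R\sin\frac{x_i}R.$$
Then $\|\nabla h\|^2\le1/k^*$ and $\|\nabla^2h\|\le1/(k^*R)$.

Choose $\varphi\in C^2$ vanishing on $(-\infty,1/R]$, with $0\le\varphi''\le1$. Let $\varphi''$ equal $1$ on $[2/R,1]$ and $0$ outside $[1/R,1+1/R]$. Then $0\le\varphi'\le1$. Set
$$\ell=\frac{\kappa-1}{1+2/R},\qquad\kappa'=\kappa-\frac\ell R,\qquad f_S=\bar f-\ell k^*\varphi\circ h.$$
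The eigenvalues of $\nabla^2f_S$ lie in $[\kappa'-\ell-\ell/R,\ \kappa'+\ell/R]=[1,\kappa]$. This proves item 1.

As $R\to\infty$, we have $h(\mathbf 1_S)=(R-1)\sin(1/R)\to1$ and $\varphi(h(\mathbf 1_S))\to1/2$. So $f_S(\mathbf 1_S)/k^*$, which does not depend on $k^*$, tends to $\kappa/2-1-(\kappa-1)/2=-1/2$. A large $R$ gives item 2 and the range of $\kappa'$.

For fixed $x$, the value $h(x)$ is an average of $k^*$ independent centered variables, each with range of length at most $2R$. Hoeffding's inequality gives $\Pr[h(x)\ge1/R]\le e^{-k^*/(2R^4)}$. This proves item 3. $\square$

Fix the random bits of an algorithm making $n$ queries, and apply item 3 to its queries and output on $\bar f$. Except with probability $(n+1)e^{-k^*/(2R^4)}$, its run on $f_S$ is identical, and its output satisfies $f_S(\delta)=\bar f(\delta)$.

Choose $E$ with $|E|=Rk^*$ so that no group contains two of its elements. This is possible with $d,M=O(k^*)$, both for singletons and for windows of any fixed side. Then $\bar f\ge-k/(2\kappa')$ on $\Sigma_k$. Unless $n=e^{\Omega(k^*)}$, solving (1) with $\xi=1$ therefore forces
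$$k\ge\kappa'\big(c(1-\eta)k^*-2\big).$$
Let $k^*\to\infty$ and then $\eta\to0$. Every threshold in Theorem 3 is at least $c\kappa$. This completes (i), case $\Delta=1$ of (ii), and case $\gamma=1$ of (iii).

### D.2 THE COST OF OVERLAP

Suppose $k^*$ groups cover $[d]$, and consider
$$f(\delta)=\frac\kappa2\|\delta\|^2-\frac{\kappa-1}{2d}\Big(\sum_i\delta_i\Big)^2-\sum_i\delta_i.$$
Its Hessian has eigenvalues in $\{1,\kappa\}$, and $f(\mathbf 1)=-d/2$. Suppose $\delta$ has $pd>0$ nonzero entries and $\sum_i\delta_i=td$. Then $\|\delta\|^2\ge t^2d/p$, so
$$f(\delta)\ge d\Big[\frac{t^2}2\Big(\frac\kappa p-\kappa+1\Big)-t\Big]\ge-\frac d2\cdot\frac p{\kappa-(\kappa-1)p}=-\frac d2\psi_\kappa^{-1}(p).$$
Hence, for $\xi<c/2$, a solution of (1) covers a fraction
$$p\ge\psi_\kappa(c-2\xi/d)\tag{12}$$
of the coordinates.

In the next two reductions we try every $k^*$. We amplify the success probability by repetition, keeping the output with largest coverage. Bounded $k^*$ is handled by enumeration, so we may assume that $k^*$ and $d\ge k^*$ are large.

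**Proof of (ii).** Let the coordinates be the edges of a $\Delta$-uniform hypergraph, with one group for each vertex. For $\nu=0$ and $\xi=1/4$, (12) gives $p\ge1-1/(2d)$, so $p=1$. An attainable $\beta<\Delta$ would then contradict (H3).

**Proof of (iv).** Suppose $\beta<\ln(1/q_\kappa)=\ln(1+c\kappa/\nu)$ is attainable. Choose a constant $\xi\in(0,c/2)$ such that $q'=1-\psi_\kappa(c-2\xi)$ still satisfies $\beta<\ln(1/q')$. By (12), one call leaves at most a fraction $q'$ uncovered. Repeat on the uncovered coordinates, which can still be covered by $k^*$ groups. We obtain a full cover of size at most
$$(\beta k^*+1)\Big(1+\frac{\ln d}{\ln(1/q')}\Big)\le(1-\eta)k^*\ln d$$
for some constant $\eta>0$. This contradicts (H1).

### D.3 THE TWO COSTS CAN ADD

It remains to prove (iii) for $\gamma\ge2$. Suppose $\beta<\kappa+\gamma-1$ is attainable, and put $k=\lceil\beta k^*\rceil$. Take an instance of (H2) with $C=\beta+1$ and sets $T_1,\dots,T_J$, where $J\ge k^*$. By taking disjoint copies, we may assume that $k^*$ is large and that the instance size is polynomial in $k^*$. Fix a small $\eta$, with $R$ and $\kappa'$ as in Lemma 7.

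***The groups.*** Let $V$ consist of $(\gamma-1)k^*$ disjoint copies of the universe, and let $E=[J]\times[R]$. The coordinates are $V\cup E$. Each copy of the universe is a group. For each $(j,a)\in E$ there is also a group $G_{j,a}$, consisting of $(j,a)$ and all copies of $T_j$.

No group contains two elements of $E$. So we get a coverage routine of size $\gamma k^*$ by taking all copy groups together with the groups of the $k^*$ heaviest elements of $E$.

***The loss.*** Put $W=\kappa+k+2$ and $W'=W-\kappa'/2\ge k+2$. Run the algorithm with $\xi=1$ on the explicit function
$$F=\bar f-W\sum_{i\in V}x_i.$$
On the box, a coordinate of $V$ contributes at least $-W'$, with equality at $1$. It contributes $0$ if it is uncovered. A covered coordinate of $E$ contributes at least $-1/(2\kappa')$.

***The reduction.*** Suppose a cover of size $k^*$ exists. Apply Lemma 7 with the blocks $\{j\}\times[R]$, for $j$ in this cover, and put $F_S=f_S-W\sum_{i\in V}x_i$. Then $\mathbf 1_{S\cup V}\in\Sigma_{k^*}$ and
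$$F_S(\mathbf 1_{S\cup V})\le-W'|V|-(1-\eta)k^*/2.$$
The algorithm must succeed on $F_S$. By the coupling in D.1, with probability at least $2/3-o(1)$ its output on $F$ satisfies
$$F(\delta)\le-W'|V|-(1-\eta)k^*/2+1.$$

This has two consequences. First, all of $V$ is covered, since otherwise $F(\delta)\ge-W'|V|+W'-k/2>-W'|V|+1$. Second, the output lists at least $\kappa'((1-\eta)k^*-2)$ groups $G_{j,a}$.

For small $\eta$ and large $k^*$, the output therefore lists fewer than $(\gamma-1)k^*$ copy groups. Some copy is then covered entirely by groups $G_{j,a}$. These give a set cover of size at most $k\le Ck^*$, which we can verify. By (H2), NP $\subseteq$ BPP. This completes the proof of Theorem 3. $\square$
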